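# Annealing without Overlap and the Number of Random Points Needed for Volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many calls to a logconcave sampler are needed to estimate the volume of a convex body in $\mathbb{R}^n$. For an approximation factor $e^\varepsilon$ with $1\le\varepsilon\le\sqrt n$, the answer is $n/\varepsilon^2$ up to logarithmic factors. The algorithm uses polylogarithmically many temperatures in place of $\sqrt n$. The lower bound allows adaptively chosen logconcave weights and holds already for ellipsoids.

## 1 Introduction

Since the work of Dyer, Frieze and Kannan [7], randomized volume algorithms have had two parts: a method for generating random points in a convex body $K\subseteq\mathbb{R}^n$, and a method for turning these points into an estimate. The first part has improved repeatedly, and $O^*(n^3)$ membership queries now suffice for the whole computation [6, 16] (the asterisk hides logarithmic factors). For the second part, Lovász and Vempala [17] introduced an annealing schedule with $O^*(\sqrt n)$ phases. They remarked that it calls the sampler only $O^*(n)$ times. In this paper we ask how well the volume can be estimated with a given number of such calls, if each call may put any logconcave weight on $K$.

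Annealing moves from an easy distribution to the uniform one through distributions of which consecutive ones overlap. The schedule of [17] draws at least one point in each of its phases, so it uses at least $\sqrt n$ points however crude the desired estimate. One could give up overlap, and integrate the mean energy numerically as a function of the temperature. But in high dimension this function develops corners. For the ball of radius $\sqrt n$ with the weight $e^{-t|x|^2/2}$, the mean of $|x|^2/n$ tends to $\min(1,1/t)$.

Our main observation is that the corners disappear if the Gaussian is centered at a noisy copy of a random point of $K$. For the ball, the corresponding curve then tends to $1/(1+t)$. For every convex body, we bound all derivatives of the normalized curve independently of the dimension. A quadrature rule with polylogarithmically many nodes therefore gives an almost unbiased estimate of $\ln\mathrm{vol}(K)$, and its variance turns out to be $O^*(n)$.

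The distributions we sample are those of Eldan's stochastic localization [9]. The integral formula is due to Guo, Shamai and Verdú [10], and derivatives of the same curve in dimension one were studied in [11]. The closest work in technique is the sampler for smooth potentials in [19], which controls high-order quadrature by bounding cumulant tensors as matrices. We use such a bound as well.

The known lower bounds concern weaker oracles. Polynomially many *uniform* points do not determine the volume [8]. Nearly $n^2$ membership queries are necessary [21], but known samplers spend about that many on a single point. For general Gibbs distributions, annealing [22] is essentially optimal if the algorithm must stay in one given family and sees only the energy of each sample [13, 12]. Freedom in choosing the weights can change the answer drastically: if arbitrary subsets may be conditioned on, the size of a subset of $\{0,1\}^n$ can be estimated from polylogarithmically many samples [1]. We show that logconcave weights allow no such saving.

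The results are stated for an *$L$-sampler*, defined in Sec. 2.1. This is a sampler that must answer correctly unless the weight almost misses $K$, where "almost" is quantified by $L$. We write $B$ for the unit ball, and $c,C$ for positive absolute constants.

**Theorem 1.1** *Let $B\subseteq K\subseteq RB$, $\varepsilon>0$ and $\ell=\ln(8nR/\min(\varepsilon,1))$. For $L\ge e^{C\ell}$, the volume of $K$ can be approximated to within a factor $e^{\varepsilon}$, with probability at least $3/4$, using*
$$O\left(\ell^3+\frac{n\ell^5}{\varepsilon^2}\right)$$
*calls to an $L$-sampler. The calls are made in two rounds, at $O(\ell^3)$ temperatures fixed in advance.*

In particular, $O(\log^3(2nR))$ random points determine $\mathrm{vol}(K)^{1/n}$ to within a factor $\exp(O^*(1/\sqrt n))$.

**Theorem 1.2** *Let $n$ be sufficiently large, $L\ge n$ and $1\le\varepsilon\le\sqrt n$. Suppose that an algorithm makes at most $N$ calls, and that for every ellipsoid $B\subseteq K\subseteq 2B$ and every $L$-sampler for $K$, it approximates $\mathrm{vol}(K)$ to within a factor $e^\varepsilon$ with probability at least $3/4$. Then*
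$$N\ge \frac{cn}{\varepsilon^2\ln^{11}L}.$$

For $R$ and $L$ polynomial in $n$, the two bounds agree up to logarithmic factors. The case $\varepsilon=1$ shows that the $O^*(n)$ calls of [17] are optimal.

The algorithm is described in Sec. 2 and analyzed in Sec. 4, using tools collected in Sec. 3. The lower bound is proved in Sec. 5.

## 2 The volume algorithm

### 2.1 Sampling

A *weight* is a logconcave function $f$, restricted to $RB$, with positive finite integral. For $L\ge2$, we call it *admissible* if
$$\int_{(1-1/L)K}f\ \ge\ e^{-L}\int f .$$

**$L$-Sampler for $K$:**

- *Input:* a weight $f$.
- *Output:* if $f$ is admissible, a fresh random point with density proportional to $f1_K$; otherwise, a point from an arbitrary distribution.

The sampler is the algorithm's only access to $K$. In an algorithm with $N$ calls, an error of $o(1/N)$ in variation distance per call changes the success probability by $o(1)$.

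Every weight that is a nonincreasing function of $|x|$ is admissible once $L\ge n\ln(2R)$, since $(1-1/L)K\supseteq B/2$. This covers concentric balls and Gaussian cooling [6]. It also covers the exponential densities on the "pencil" of [17], whose marginals on $K$ come from the weights $\int_{|x|}^{2R}e^{-ax_0}\,dx_0$.

### 2.2 Random centers

Let $X$ be uniform in $K$, let $G$ be an independent standard Gaussian vector, and put $Y=X+G/\sqrt t$. Given $Y$, the point $X$ has density proportional to $e^{-t|x-Y|^2/2}1_K(x)$. Define
$$M(t)=\mathsf E\,\mathrm{tr}\,\mathrm{Cov}(X\mid Y).$$

**Lemma 2.1** *Let $0<\delta\le1/8$, $\tau_0=\delta/R^2$ and $T\ge 64n^3/\delta^4$. Then*
$$\left|\ln\mathrm{vol}(K)-\frac n2\ln\frac{2\pi e}{T}-\frac12\int_{\tau_0}^TM(t)\,dt\right|\le2\delta .$$

**Proof.** By [10], the mutual information of $X$ and $Y=X+G/\sqrt T$ equals $\frac12\int_0^TM$. Thus the differential entropy of $Y$ is
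$$\mathrm{ent}(Y)=\frac n2\ln\frac{2\pi e}T+\frac12\int_0^TM(t)\,dt .$$
Since $M\le R^2$, the interval $[0,\tau_0]$ contributes at most $\delta$. Also $\mathrm{ent}(Y)\ge\mathrm{ent}(X)=\ln\mathrm{vol}(K)$.

For the other direction, let $a=4n/\delta$ and $q(y)=e^{-a(\|y\|_K-1)_+}$, where $\|\cdot\|_K$ is the gauge of $K$. Then
$$\int q=\mathrm{vol}(K)\int_0^\infty e^{-s}\left(1+\frac sa\right)^n ds\le\frac{\mathrm{vol}(K)}{1-\delta/4}.$$
As $B\subseteq K$, we have $\|Y\|_K\le1+|G|/\sqrt T$. By nonnegativity of relative entropy,
$$\mathrm{ent}(Y)\le\ln\int q-\mathsf E\ln q(Y)\le\ln\mathrm{vol}(K)+\frac\delta2+a\sqrt{n/T}\le\ln\mathrm{vol}(K)+\delta .\qquad\square$$

### 2.3 The quadrature

We use the $k$-point Gauss–Legendre rule on an interval. Its coefficients are positive, they sum to the length of the interval, and it integrates polynomials of degree less than $k$ exactly.

> **Volume algorithm:**
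>
> **V1.** Set $\delta=\min(\varepsilon,1)/8$, $k=\lceil10\ell\rceil$, $h=1/(2k)$ and $\tau_i=(\delta/R^2)(1+h)^i$. Let $T=\tau_J$ be the first term that is at least $64n^3/\delta^4$. Let $t_1,\dots,t_m$ and $w_1,\dots,w_m$ be the nodes and coefficients of the $k$-point rules on the intervals $[\tau_i,\tau_{i+1}]$, $0\le i<J$.
>
> **V2.** Repeat the following $r=\lceil10^4n\ell^2/\varepsilon^2\rceil$ times, independently.
>
> — Call the sampler with constant weight to get $X_0$.
>
> — For $j=1,\dots,m$, let $Y_j=X_0+G_j/\sqrt{t_j}$ with a fresh standard Gaussian $G_j$. Call the sampler with weight $e^{-t_j|x-Y_j|^2/2}$ to get $X_j$, and put $\xi_j=t_j\langle X_0-Y_j,X_j-Y_j\rangle$.
>
> — Compute
> $$S=\frac n2\ln\frac{2\pi e}T+\frac12\sum_{j=1}^m\frac{w_j}{t_j}(n-\xi_j).$$
>
> **V3.** Return $e^{\bar S}$, where $\bar S$ is the average of the $r$ values of $S$.

Since $T/\tau_0\le128n^3R^2/\delta^5\le e^{8\ell}$ and $\ln(1+h)\ge h/2$, we have
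$$\sum_j\frac{w_j}{t_j}\le hJ\le16\ell\qquad\text{and}\qquad m=kJ=O(\ell^3).\tag{1}$$

### 2.4 Outline of analysis

The algorithm makes $r(m+1)$ calls, as claimed in Theorem 1.1. Its accuracy rests on two facts.

1. The variable $(n-\xi_j)/t_j$ has mean $M(t_j)$, and $\xi_j$ has variance $O(n)$ (Lemma 4.1).
2. The function $M$ is smooth enough for the quadrature error to be negligible (Theorem 4.2).

## 3 Analysis tools

### 3.1 Logconcavity

We use Prékopa's theorem [20] that marginals of logconcave functions are logconcave. We also use the Brascamp–Lieb inequality [4]: for a density $e^{-V}$ with $\nabla^2V\succ0$,
$$\mathrm{var}(g)\le\mathsf E\langle(\nabla^2V)^{-1}\nabla g,\nabla g\rangle .$$

A distribution is *$\alpha$-strongly logconcave* if its density is $e^{-\alpha|x|^2/2}$ times a logconcave function. The following standard facts carry over from the Gaussian case by Caffarelli's contraction theorem [5]. The Gaussian case of (b) is due to Talagrand [23].

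**Theorem 3.1** *Let $\mu$ be $\alpha$-strongly logconcave.*

(a) *$\mathrm{var}_\mu(g)\le\alpha^{-1}\mathsf E_\mu|\nabla g|^2$. In particular, $\mathrm{Cov}(\mu)\preceq\alpha^{-1}I$.*

(b) *Every distribution $\nu$ has a coupling with $\mu$ in which the expected distance is at most $\sqrt{2\,\mathrm{KL}(\nu\|\mu)/\alpha}$.*

(c) *If $g$ is $1$-Lipschitz and $\mu(g\ge b)\ge1/2$, then $\mu(g<b-s)\le e^{-\alpha s^2/2}$ for $s\ge0$.*

**Lemma 3.2** *Let the real random variable $u$ have a continuous logconcave density $p$.*

(a) *$\mathsf P(|u|\ge s)\le e^{-sp(0)}$ for $s\ge0$.*

(b) *If $1/4\le\mathsf P(u\le0)\le3/4$, then $p\le4p(0)$ everywhere.*

**Proof.** The distribution function $F$ and its complement are logconcave. So $p/F$ is nonincreasing and $p/(1-F)$ is nondecreasing. Hence $1-F(s)\le(1-F(0))e^{-sp(0)}$ and $F(-s)\le F(0)e^{-sp(0)}$, which gives (a). Also $p(s)\le p(0)/F(0)$ and $p(-s)\le p(0)/(1-F(0))$, which gives (b). $\square$

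### 3.2 Cumulants and graphs

Let $\mu$ have compact support, and put $\Lambda(z)=\ln\mathsf E_\mu e^{\langle z,x\rangle}$. The $d$-th *cumulant* of $\mu$ is the symmetric tensor $\kappa_d=\nabla^d\Lambda(0)$. Tensor spaces carry their Euclidean norms.

The next lemma and its method of proof appear in [19], with $C^dd^{Cd}$ in place of $(d-1)!$. We include the argument to obtain the constant.

**Lemma 3.3** *If $\mu$ is $\alpha$-strongly logconcave and $d=p+q$ with $p,q\ge1$, then $\kappa_d$, viewed as an $n^p\times n^q$ matrix, has operator norm at most $(d-1)!\,\alpha^{-d/2}$.*

**Proof.** We may assume $\alpha=1$. Define symmetric tensors $P_p(x)$ by
$$e^{\langle z,x\rangle-\Lambda(z)}=\sum_{p\ge0}\langle P_p(x),z^{\otimes p}\rangle .$$
Then $P_0=1$, and $\mathsf EP_p=0$ for $p\ge1$. If $A$ is a symmetric tensor with slices $A_1,\dots,A_n$, then $\partial_i\langle A,P_p\rangle=\langle A_i,P_{p-1}\rangle$. Theorem 3.1(a) and induction give $\mathsf E\langle A,P_p\rangle^2\le\sum_i|A_i|^2=|A|^2$. So the matrices $C_{pq}=\mathsf E(P_p\otimes P_q)$ have norm at most $1$.

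Now
$$\Lambda(z+w)-\Lambda(z)-\Lambda(w)=\ln\Big(1+\sum_{p,q\ge1}\langle C_{pq},z^{\otimes p}\otimes w^{\otimes q}\rangle\Big).$$
Expand the logarithm and compare the terms of bidegree $(p,q)$. This expresses $\kappa_d/(p!q!)$ as a combination of Kronecker products of the matrices $C_{p'q'}$, compressed to symmetric tensors on each side. Its norm is therefore at most
$$\sum_{j\ge1}\frac1j\binom{p-1}{j-1}\binom{q-1}{j-1}=\frac1p\binom{p+q-1}{q}=\frac{(d-1)!}{p!\,q!}.\qquad\square$$

By a *block* we mean a connected loopless multigraph with at least two edges and no cut vertex. All its degrees $d_v$ are at least $2$. For a block $H$, let $E_v$ be the set of edges at $v$, and define
$$[H]=\sum_{i:E(H)\to\{1,\dots,n\}}\ \prod_v(\kappa_{d_v})_{i(E_v)},\qquad w(H)=\prod_v(d_v-1)!\,.$$
The following lemma is in the spirit of the bounds for graph sums of matrices in [18].

**Lemma 3.4** *If $\mu$ is $\alpha$-strongly logconcave and $H$ is a block with $e$ edges, then $|[H]|\le n\,w(H)\,\alpha^{-e}$.*

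**Proof.** The vertices of a block can be ordered $v_1,\dots,v_s$ so that each $v_j$ with $1<j<s$ has both an earlier and a later neighbor [15]. Put $b_j=(d_{v_j}-1)!\,\alpha^{-d_{v_j}/2}$. Let $A_j$ be obtained by multiplying the factors of $v_1,\dots,v_j$ and summing over the labels of the edges among these vertices. It is a tensor indexed by the edges leaving $\{v_1,\dots,v_j\}$.

Lemma 3.3 with $p=1$ shows that the tensor at $v_j$ has Euclidean norm at most $\sqrt n\,b_j$. In particular, $|A_1|\le\sqrt n\,b_1$. For $1<j<s$, we get $A_j$ from $A_{j-1}$ by applying the tensor at $v_j$, as a matrix from its earlier edges to its later edges, and the identity on all other edges. So $|A_j|\le b_j|A_{j-1}|$. Finally, $[H]$ is the inner product of $A_{s-1}$ with the tensor at $v_s$. Hence $|[H]|\le n\,b_1\cdots b_s$. $\square$

## 4 Analysis of the volume algorithm

### 4.1 Variance

**Lemma 4.1** *For every $j$, we have $\mathsf E\xi_j=n-t_jM(t_j)$ and $\mathrm{var}(\xi_j)\le7n$.*

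**Proof.** Write $t,Y,\xi$ for $t_j,Y_j,\xi_j$. Given $Y$, the vectors $X_0-Y$ and $X_j-Y$ are independent, with a common mean $a$ and a common covariance $A\preceq I/t$. Thus $g(Y):=\mathsf E(\xi\mid Y)=t|a|^2$. Since $n/t=\mathsf E|X_0-Y|^2=\mathsf E|a|^2+M(t)$, the first claim follows, and $\mathsf Eg\le n$. Moreover,
$$\mathrm{var}(\xi\mid Y)=t^2\left(2a^{\mathsf T}Aa+\mathrm{tr}A^2\right)\le2g+n,$$
which has mean at most $3n$.

It remains to show that $\mathrm{var}(g)\le4n$. Let $e^{-V}$ be the density of $Y$. It is logconcave, and differentiation gives $\nabla V=-ta$ and $\nabla^2V=tI-t^2A\preceq tI$. So $g=|\nabla V|^2/t$ and $\nabla g=(2/t)\nabla^2V\,\nabla V$. Apply the Brascamp–Lieb inequality to the potential $V+\eta|y|^2/2$ and let $\eta\to0$. This gives
$$\mathrm{var}(g)\le\frac4{t^2}\mathsf E\langle\nabla^2V\,\nabla V,\nabla V\rangle\le4\,\mathsf Eg\le4n.\qquad\square$$

### 4.2 Smoothness

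**Theorem 4.2** *For every convex body in $\mathbb{R}^n$, every $k\ge1$ and every $t>0$,*
$$|M^{(k)}(t)|\le\frac{(2k)!}{2^k}\cdot\frac n{t^{k+1}}.$$

**Proof.** Let
$$\Lambda(t,\theta)=\ln\int_Ke^{\langle\theta,x\rangle-t|x|^2/2}\,dx,\qquad\theta_t=tX+\sqrt t\,G .$$
The $\theta$-derivatives of $\Lambda$ at $(t,\theta_t)$ are the cumulants of $X$ given $Y$, and this conditional distribution is $t$-strongly logconcave. We form $[H]$ from the $\theta$-derivatives of $\Lambda$, so that it is a function of $(t,\theta)$. Below, $\nabla$ and $\Delta$ act on $\theta$. In particular, $M(t)=\mathsf E\,\Delta\Lambda(t,\theta_t)$.

The density of $\theta_t$ is $e^\Lambda\gamma_t/\mathrm{vol}(K)$, where $\gamma_t$ is the density of $\sqrt t\,G$. We have $\partial_t\gamma_t=\frac12\Delta\gamma_t$ and $(\partial_t+\frac12\Delta)e^\Lambda=0$. Integration by parts gives
$$\frac d{dt}\mathsf EF(t,\theta_t)=\mathsf E\,\mathcal DF(t,\theta_t),\qquad\mathcal D=\partial_t+\tfrac12\Delta+\nabla\Lambda\cdot\nabla .\tag{2}$$
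We use this only when $F$ is a polynomial in the conditional moments. Such an $F$ and all its derivatives are bounded, and $e^\Lambda\le\mathrm{vol}(K)e^{R|\theta|}$, so the computation is justified.

For a nonempty list $I$ of indices, let $\Lambda_I$ be the corresponding partial derivative. Differentiating $(\partial_t+\frac12\Delta)\Lambda=-\frac12|\nabla\Lambda|^2$ gives
$$\mathcal D\Lambda_I=-\sum_{\{I',I''\}}\sum_{i=1}^n\Lambda_{I'i}\,\Lambda_{I''i},\tag{3}$$
where the first sum is over unordered partitions of the positions of $I$ into two nonempty parts. We also have the product rule
$$\mathcal D(F_1F_2)=F_1\mathcal DF_2+F_2\mathcal DF_1+\nabla F_1\cdot\nabla F_2.\tag{4}$$

By (2) and (3), $M'=-\mathsf E[H_2]$, where $H_2$ consists of two parallel edges. By (3) and (4), for any block $H$ the function $\mathcal D[H]$ is a sum of terms $\pm[H']$, one for each of the following operations.

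(i) Add an edge between two distinct vertices.

(ii) Partition $E_v$ into two nonempty parts, and replace $v$ by two adjacent vertices $v',v''$, each receiving one part.

Both operations produce blocks. This is clear for (i). In (ii), deleting $v'$ leaves the connected graph $H-v$ with $v''$ attached to it, and likewise for $v''$. Deleting any other vertex $u$ leaves a graph that contracts along $v'v''$ to the connected graph $H-u$.

Adding the edge $uv$ multiplies $w(H)$ by $d_ud_v$. The factors from all splittings of a vertex of degree $d$ add up to
$$\frac1{2(d-1)!}\sum_{s=1}^{d-1}\binom ds s!\,(d-s)!=\binom d2 .$$
So if $H$ has $e$ edges, then
$$\sum_{H'}w(H')=w(H)\left(\sum_{\{u,v\}}d_ud_v+\sum_v\binom{d_v}2\right)=\binom{2e}2w(H).$$
By induction, $M^{(k)}$ is a sum of terms $\pm\mathsf E[H]$, where the $H$ are blocks with $k+1$ edges and
$$\sum_Hw(H)=\prod_{e=1}^k\binom{2e}2=\frac{(2k)!}{2^k}.$$
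Lemma 3.4 completes the proof. $\square$

### 4.3 Accuracy

**Proof** (of Theorem 1.1). First suppose that every call is answered correctly. Note that $(2k)!/(2^kk!)=1\cdot3\cdots(2k-1)\le k^k$. By Theorem 4.2, on $[\tau_i,\tau_{i+1}]$ the function $M$ differs from its Taylor polynomial of degree $k-1$ at $\tau_i$ by at most $(n/\tau_i)(kh)^k=2^{-k}n/\tau_i$. The quadrature error on this interval is therefore at most $2nh2^{-k}$. By (1), and since $ne^{-\ell}\le\delta$ and $\ell\ge2$,
$$\frac12\left|\sum_jw_jM(t_j)-\int_{\tau_0}^TM\right|\le16n\ell\,2^{-k}\le\delta .$$
With Lemmas 2.1 and 4.1, this gives $|\mathsf ES-\ln\mathrm{vol}(K)|\le3\delta<\varepsilon/2$.

By Lemma 4.1, (1) and the triangle inequality in $L_2$, the standard deviation of $S$ is at most $8\ell\sqrt{7n}$. (No independence between temperatures is needed.) Chebyshev's inequality gives $\mathsf P(|\bar S-\mathsf ES|>\varepsilon/2)\le1/5$.

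Finally we check admissibility. On $RB$, the weight $e^{-t_j|x-Y_j|^2/2}$ lies between $e^{-4TR^2-|G_j|^2}$ and $1$. So it is admissible if $L\ge4TR^2+|G_j|^2+n\ln(2R)$. By Markov's inequality, with probability at least $19/20$ all the Gaussians used satisfy $|G_j|^2\le20nmr$. Then $L\ge e^{C\ell}$ suffices. The total failure probability is at most $1/4$. $\square$

## 5 The lower bound

In this section $R=2$, $n$ is large, $L\ge n$ and $\lambda=10\ln L$. For an $n\times n$ matrix $\Gamma$ with $\|\Gamma\|^2\le1/2$, let
$$Q(x)=|x|^2-|\Gamma x|^2,\qquad K=K_\Gamma=\{x:Q(x)\le1\}.$$
Then $B\subseteq K\subseteq2B$, and $Q-|x|^2/2$ is convex. On $2B$ we have $0\le Q\le4$ and $|\nabla Q|\le4$.

A *product* is a query returning $\Gamma v$ or $\Gamma^{\mathsf T}v$ for a chosen vector $v$. We show that estimating the volume takes many products, while a sampler can be simulated with few. Computation that does not involve $\Gamma$ is free.

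### 5.1 Products

**Lemma 5.1** *Let $1\le\varepsilon\le\sqrt n$. Suppose that a procedure uses at most $P$ products and, whenever $\|\Gamma\|^2\le1/2$, estimates $\Psi(\Gamma)=\ln\mathrm{vol}(K_\Gamma)$ to within $\varepsilon$ with probability at least $0.73$. Then $P\ge cn/\varepsilon^2$.*

**Proof.** Let $\rho=2000\varepsilon/n\le1$, $s_0=1/36$ and $s_1=(1+\rho)s_0$. Under hypothesis $i$, the entries of $\Gamma$ are independent $N(0,s_i/n)$. Then $\|\Gamma\|^2\le9s_i\le1/2$ with probability $1-o(1)$.

Up to an additive constant, $\Psi=-\frac12\ln\det(I-\Gamma^{\mathsf T}\Gamma)$. On the convex set $\|\Gamma\|^2\le1/2$, its gradient $\Gamma(I-\Gamma^{\mathsf T}\Gamma)^{-1}$ has Frobenius norm at most $\sqrt{2n}$. By Theorem 3.1(a), an extension with the same Lipschitz constant has variance at most $1/9$. So there are numbers $c_0,c_1$ such that under hypothesis $i$, with probability at least $0.99$, both $\|\Gamma\|^2\le1/2$ and $|\Psi-c_i|\le4$.

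Under hypothesis $0$, with probability $1-o(1)$,
$$\Psi(\sqrt{1+\rho}\,\Gamma)-\Psi(\Gamma)\ge\frac\rho2\|\Gamma\|_F^2\ge\frac{\rho n}{100}=20\varepsilon .$$
Hence $c_1-c_0\ge20\varepsilon-8>2(\varepsilon+4)$, and the procedure identifies each hypothesis with probability at least $0.72$. By Pinsker's inequality, the relative entropy of its two transcripts is at least $1/3$.

We now use the usual conditioning property of Gaussian matrices (see e.g. [3]). Given the earlier products, $\Gamma$ is distributed as a known matrix plus $\Pi\Gamma'\Pi'$. Here $\Gamma'$ is a fresh copy, and $\Pi,\Pi'$ project onto the orthogonal complements of the left and right queries. So a new product reveals at most $n$ fresh independent $N(0,s_i/n)$ variables. It adds at most $\frac n2(\rho-\ln(1+\rho))\le n\rho^2/4$ to the relative entropy. Thus $Pn\rho^2/4\ge1/3$. $\square$

A *soft sample* is a point $x$ with density proportional to $ge^{-\beta Q}$, together with the value $Q(x)$. Here $g$ is any given weight and $1/10\le\beta\le L^3$.

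**Lemma 5.2** *A soft sample can be generated to within variation distance $L^{-3}$ using $O(\lambda)$ products.*

**Proof.** We use a Gaussian auxiliary variable, as in the proximal sampler [14]. The density proportional to
$$g(x)\exp\left(-\beta|x|^2+\sqrt{2\beta}\,\langle y,\Gamma x\rangle-|y|^2/2\right)$$
has the desired $x$-marginal. Starting at $x=0$, we alternately resample $y$ given $x$ and $x$ given $y$. The first step is $y=\sqrt{2\beta}\,\Gamma x+G$. The second draws from the $2\beta$-strongly logconcave distribution proportional to $g(x)e^{-\beta|x|^2+\langle\theta,x\rangle}$, where $\theta=\sqrt{2\beta}\,\Gamma^{\mathsf T}y$. Each step takes one product.

By the covariance bound in Theorem 3.1(a), the distributions for $\theta$ and $\theta'$ have relative entropy at most $|\theta-\theta'|^2/(4\beta)$. By (b), they can be coupled at expected distance at most $|\theta-\theta'|/(2\beta)$. So a full round multiplies the expected distance to a stationary copy by at most $\|\Gamma\|^2\le1/2$. After $j$ rounds this distance is at most $4\cdot2^{-j}$. The next Gaussian step makes the variation distance at most $4\sqrt\beta\,2^{-j}$, and later steps do not increase it. One more product gives $Q(x)$. $\square$

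### 5.2 Calibration

It remains to simulate a call with weight $f$ by soft samples. We add a coordinate, as in the pencil construction of [17]. For a given $\beta$, put
$$U=\beta(Q-1),\qquad\phi=e^U1_{\{U\le0\}},\qquad W(\pi)=\int\phi\,d\pi .$$
Let $\pi$ be proportional to $ge^{-\beta Q}$. A *height* of $\pi$ is a variable $u=U(x)+\zeta$, where $x$ is drawn from $\pi$ and $\zeta$ is an independent standard exponential. Its density is
$$p(u)=\int e^{U-u}1_{\{U\le u\}}\,d\pi\ \propto\ e^{-u}\int_{\{U\le u\}}g .$$
It is continuous and logconcave, and $p(0)=W(\pi)$. Moreover, $\phi\pi$ is proportional to $g1_K$.

Let $\pi_0$ be proportional to $fe^{-\beta Q}$, let $W_0=W(\pi_0)$, and let $\psi(\beta)$ be the probability that a height of $\pi_0$ is at most $0$.

> **Calibration:**
>
> **C1.** Search $[1/10,L^3]$ by bisection for at most $\lceil\lambda\rceil$ steps. At the midpoint $\beta$, estimate $\psi(\beta)$ from $\lceil C\lambda\rceil$ heights. Keep the upper half if the estimate is below $0.3$, and the lower half if it is above $0.7$. Otherwise accept $\beta$. If no $\beta$ is accepted, answer the call with the origin.
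>
> **C2.** For the accepted $\beta$, let $\omega_0$ be the median of $|u|$ over $\lceil C\lambda\rceil$ fresh heights of $\pi_0$.

We call the calibration *good* if some $\beta$ is accepted in case $f$ is admissible, and if any accepted $\beta$ satisfies
$$p\le4W_0,\qquad W_0\ge L^{-4},\qquad \frac1{32}\le\omega_0W_0\le2,\tag{5}$$
where $p$ is the density of a height of $\pi_0$.

**Lemma 5.3** *For every weight $f$, the calibration is good with probability at least $1-L^{-4}$.*

**Proof.** By Hoeffding's inequality, with probability at least $1-L^{-5}$ all estimates in C1 are correct to within $0.05$. Assume this.

An accepted $\beta$ then has $1/4\le\psi(\beta)\le3/4$, so $p\le4W_0$ by Lemma 3.2(b). Since $u\ge-\beta$, we get $1/4\le4W_0\beta$, and hence $W_0\ge L^{-4}$. Also $\mathsf P(|u|\le1/(32W_0))\le1/4$, and $\mathsf P(|u|\ge2/W_0)\le e^{-2}$ by Lemma 3.2(a). So the last part of (5) fails with probability at most $L^{-5}$.

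Now let $f$ be admissible. The variable $v=1+u/\beta=Q(x)+\zeta/\beta$ has density proportional to $e^{-\beta v}F(v)$, where $F(v)=\int_{\{Q\le v\}}f$, and $\psi(\beta)=\mathsf P(v\le1)$. Thus
$$\psi(1/10)\le\mathsf P(\zeta\le0.1)\le0.1,\qquad|\psi'(\beta)|=|\mathrm{Cov}(v,1_{\{v\le1\}})|\le\mathsf Ev\le14 .$$
Admissibility gives $F(1-1/L)\ge e^{-L}F(\infty)$. So at $\beta=L^3$ we have $\psi/(1-\psi)\ge e^{-L}(e^{L^2}-1)$. Throughout the search, therefore, $\psi\le0.35$ at the left endpoint and $\psi\ge0.65$ at the right. The interval cannot become shorter than $0.3/14$, and some $\beta$ is accepted. $\square$

### 5.3 Branching

Keeping a point $x$ from $\pi_0$ with probability $\phi(x)$ gives the right distribution, but it takes $1/W_0$ trials on average, which is too many. Instead we reveal $x$ gradually and replicate the promising partial samples, in the manner of "go with the winners" [2].

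Fix an accepted $\beta$ satisfying (5). Let $\eta=1/(8\lambda^2)$ and $\alpha_i=\beta(1+\eta)^i$. Let $D=O(\lambda^3)$ be the least integer with $(1+\eta)^D\ge L^{15}$.

The distribution $\pi_0$ has level $0$. To form a *child* $\pi'$ of a distribution $\pi$ of level $i$, draw $x$ from $\pi$.

- If $i<D$, put $y=x+G/\sqrt{\eta\alpha_i}$. Let $\pi'=\pi_y$ be the conditional distribution of $x$ given $y$, which is proportional to $e^{-\eta\alpha_i|x-y|^2/2}\pi$.
- If $i=D$, let $\pi'$ be the point mass at $x$.

The child has level $i+1$, and $\mathsf E\pi'=\pi$. A distribution of level $i\le D$ is $\alpha_i$-strongly logconcave, and drawing from it takes one soft sample. A *guess* for such a distribution is
$$\widehat W=\max\left(L^{-4},\ \min\left(1,\frac\lambda{|u|}\right)\right),$$
where $u$ is a fresh height of it.

**Lemma 5.4** *For an independent guess and child of $\pi$, we have $\mathsf P\big(W(\pi')>6\widehat W\big)\le2e^{-\lambda}$.*

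**Proof.** First let $\pi$ have level $i<D$. Put $\alpha=\alpha_i$ and $\overline W=\max(W(\pi),L^{-4})$. By Lemma 3.2(a), $\mathsf P(\widehat W<\overline W)\le e^{-\lambda}$. It suffices to show that $\mathsf P(W(\pi_y)>6\overline W)\le e^{-\lambda}$, and we may assume $\overline W<1/6$.

Let $\Phi(y)=\sqrt{\ln(1/W(\pi_y))}$. The gradient of $\ln W(\pi_y)$ is $\eta\alpha$ times the difference between the means of $\phi\pi_y/W(\pi_y)$ and $\pi_y$. Since $\phi\le1$, the relative entropy of these distributions is at most $\Phi^2$. Theorem 3.1(b) then gives $|\nabla\Phi|\le\eta\sqrt{\alpha/2}$. The vector $(\sqrt\alpha\,x,G)$ is $1$-strongly logconcave, and $y$ is a $\sqrt{2/(\eta\alpha)}$-Lipschitz function of it. So $\Phi$ is a $\sqrt\eta$-Lipschitz function of this vector.

Put $b=\sqrt{\ln(1/(2\overline W))}\le\sqrt\lambda$. Since $\mathsf EW(\pi_y)\le\overline W$, Markov's inequality gives $\mathsf P(\Phi\ge b)\ge1/2$. By Theorem 3.1(c), $\Phi\ge b-\sqrt{2\eta\lambda}$ with probability at least $1-e^{-\lambda}$. In that case $\Phi^2\ge b^2-2b\sqrt{2\eta\lambda}\ge b^2-1$, and so $W(\pi_y)\le2e\overline W<6\overline W$.

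Now let $i=D$. Write $x$ for the location of the child and $u=U(x')+\zeta$ for the height. Then
$$\mathsf E|U(x)-U(x')|^2\le16\beta^2\cdot\frac{2n}{\alpha_D}\le32L^{-11}\le e^{-\lambda}.$$
So $|u|\le|U(x)|+1+\lambda$ with probability at least $1-2e^{-\lambda}$. In that case $\widehat W\ge1/(2+|U(x)|)\ge\phi(x)/2=W(\pi')/2$. $\square$

A *particle* is a pair $(\pi,\omega)$. We call $\omega$ its *mass* and $\omega W(\pi)$ its *value*. Put $\Theta=96(D+1)\lambda$.

> **Trial:**
>
> **T1.** Start with the particle $(\pi_0,\omega_0)$. Each particle $(\pi,\omega)$ of level at most $D$ draws a guess $\widehat W$. It then produces a Poisson number, with mean $\omega\widehat W$, of independent children, each of mass $1/\widehat W$.
>
> **T2.** Compute the values $\omega\phi(x)$ of the particles of level $D+1$, and their sum $Z$. If $Z\le\Theta$, select at most one of these particles, each with probability equal to its value divided by $\Theta$, and return its location. If nothing is returned, the trial fails.

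The simulation runs up to $\lceil64\Theta\lambda\rceil$ trials. It answers with the first point returned, or with the origin if all trials fail.

**Lemma 5.5** *Given (5), the trials use $O(\lambda^{10})$ soft samples in expectation. The answer is within variation distance $L^{-4}$ of the distribution $\nu$ proportional to $f1_K$.*

**Proof.** Let $\pi_0,\pi_1,\dots$ be a single line of successive children. Whatever its guess, the children of a particle have expected total mass $\omega$. By induction, for every nonnegative function $F$,
$$\mathsf E\sum_{\text{level }i}\omega F(\pi)=\omega_0\,\mathsf EF(\pi_i).\tag{6}$$
So the expected number of particles of level $i+1$ is $\omega_0\mathsf E\widehat W$, where $\widehat W$ is a guess for $\pi_i$. As $\mathsf E\pi_i=\pi_0$, the height in this guess has unconditional density $p\le4W_0$. Thus
$$\omega_0\mathsf E\widehat W\le\omega_0L^{-4}+4\omega_0W_0\int_{|u|\le\lambda L^4}\min\left(1,\frac\lambda{|u|}\right)du=O(\lambda^2).$$
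Each particle accounts for at most two soft samples. There are $O(\lambda^3)$ levels and $O(\lambda^5)$ trials, which proves the first claim.

For the second, we bound $\mathsf E(Z1_{\{Z>\Theta\}})$. Call a particle *heavy* if its value exceeds $6$. Delete all heavy particles and their descendants. Let $Z_i$ be the total value remaining at level $i$, and put $Z'=Z_{D+1}$. By Lemma 5.4 and (6), the heavy particles of each level have expected total mass at most $2e^{-\lambda}\omega_0$. The last-level descendants of a particle have expected total value equal to its own value, which is at most its mass. Hence
$$\mathsf E(Z-Z')\le2(D+1)\,\omega_0e^{-\lambda}.\tag{7}$$

For $0\le s\le1/6$ and $0\le z\le6$ we have $e^{sz}-1\le(s+6s^2)z$. The generating function of the Poisson distribution then gives
$$\mathsf Ee^{sZ_{i+1}}\le\mathsf Ee^{(s+6s^2)Z_i}.$$
We iterate this $D+1$ times, starting from $s=\sigma:=1/(24(D+1))$. As long as $s\le2\sigma$, each step increases $s$ by at most $24\sigma^2$, so $s$ never exceeds $2\sigma$. Since $Z_0\le2$, we get $\mathsf Ee^{\sigma Z'}\le e^{4\sigma}\le2$. Using $\sigma\Theta=4\lambda$,
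$$Z1_{\{Z>\Theta\}}\le2Z'1_{\{Z'>\Theta/2\}}+2(Z-Z')\le\frac4\sigma e^{\sigma Z'-\lambda}+2(Z-Z').$$
With (7) and $\omega_0\le2L^4$, this gives $\mathsf E(Z1_{\{Z>\Theta\}})=O(DL^{-6})\le L^{-5}$.

By (6), the random measure $\sum\omega\phi(x)\delta_x$ formed by the last level has expectation $\omega_0\phi\pi_0=\omega_0W_0\nu$. So a trial returns a point according to the measure $(\omega_0W_0\nu-\nu')/\Theta$, where $\nu'$ is a nonnegative measure of total mass at most $L^{-5}$. By (5), a trial succeeds with probability at least $1/(64\Theta)$. Given success, its output is within $32L^{-5}$ of $\nu$. All trials fail with probability at most $e^{-\lambda}$. $\square$

**Proof** (of Theorem 1.2). We may assume $N\le n$. For each $\Gamma$, consider the $L$-sampler that is exact on admissible weights and follows our simulation on all other weights. The algorithm must succeed with this sampler.

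Now answer all calls by the simulation. By Lemmas 5.3 and 5.5, all calibrations are good with probability $1-o(1)$, and the success probability changes by $o(1)$. The calls with a good calibration use $O(N\lambda^{10})$ soft samples in expectation. By Markov's inequality, we lose at most $0.01+o(1)$ in probability by stopping after $CN\lambda^{10}$ soft samples. Generating these by Lemma 5.2 loses another $o(1)$.

The resulting procedure uses $O(N\lambda^{11})$ products and succeeds with probability at least $0.73$. Lemma 5.1 completes the proof. $\square$

## 6 Concluding remarks

1. Overlap has a second role in annealing: each phase supplies a starting point for the next. Here, given $Y_j$, the point $X_0$ has exactly the distribution requested in the $j$-th call. So one uniform point is a stationary start at every temperature.

2. The proof of Theorem 4.2 applies without change to any compactly supported logconcave density.

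3. We have counted random points. For constant $\varepsilon$, Theorem 1.1 does not improve the $O^*(n^3)$ membership queries of [6, 16]. Theorem 1.2 shows that, with the sampler as a black box, a polynomial improvement cannot come from using fewer points.

4. For $\varepsilon<1$, our lower bound gives only $n$ calls, up to logarithmic factors, against the upper bound $O^*(n/\varepsilon^2)$. We do not settle the dependence on $\varepsilon$ in this range. Our argument cannot do so, since $n$ products determine $\Gamma$.
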